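# Simultaneous Adaptation on the Space of Finite Signed Measures

Claude

*Autonomous unpublished manuscript*

**Abstract**—Given an i.i.d. sample and countably many compact models, each with a continuous seminorm loss and a regular rate, we ask when one estimator attains all the rates in quadratic mean. It suffices that each rate is attainable on its own and that certain balls of signed measures, with radii determined by Hellinger distances, have a common point. For convex models with uniformly comparable densities this is also necessary, and a Helly theorem follows. With $d\ge2$ losses, adaptation over every $d$ out of $K$ such models implies adaptation over all of them, up to a factor of order $(Kd)^\varepsilon$ in the risk and an $\varepsilon$-dependent constant factor in the sample size. The number $d$ is sharp. In particular, there are two losses that each admit an adaptive estimator, while every estimator loses a power of $n$ in one of them. Losses dominated by total variation can always be combined, at an additive cost of order $n^{-1/2}$.

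**Key words:** adaptive estimation, simultaneous optimality, plug-in property, Hellinger distance, Helly theorem, total variation loss.

**2020 Mathematics Subject Classification:** primary 62G05; secondary 62C20, 62G07.

## 1. INTRODUCTION

A probability measure $P$ on a Polish space $S$ is a point of the linear space $M(S)$ of finite signed Borel measures. Many of the usual losses for estimating $P$ are seminorms on a subspace of $M(S)$. Examples are the total variation norm, the bounded Lipschitz norm, $L^p$-norms of the density or its derivatives, and the value of the density at a point.

Giné and Nickl [9] asked whether a single estimator can be optimal for two such losses. They showed that this is so for total variation and the bounded Lipschitz metric on $\mathbb R$, adaptively over Sobolev classes. In [10] they treated the sup-norms of the density and of the distribution function. Wavelet thresholding is nearly minimax in many norms at once (Donoho *et al.* [7]). On the other hand, Bickel and Ritov [1] and Cai, Low and Zhao [6] found optimality requirements that are incompatible. These results concern particular losses and smoothness classes.

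This article treats the general question. Given models $\mathcal P_i$, seminorms $\|\cdot\|_i$ and rates $r_{i,n}$, when does one estimator have risk $O(r_{i,n})$ over $\mathcal P_i$ in the loss $\|\cdot\|_i$, for every $i$? The models need not be nested, and the losses need not be related. Suppose that each rate can be attained separately, and let $\rho$ be the Hellinger distance. The answer is then given by a deterministic condition: there are constants $c_i$ such that, for every $n$ and every probability measure $Q$, some signed measure $\mu$ satisfies

$$\|\mu-P\|_i\le c_i\,r_{i,n}\,e^{n\rho^2(P,Q)}\qquad\text{for all } i\le n,\ P\in\mathcal P_i. \tag{1}$$

We work under the compactness and regularity assumptions of Section 2.1, and nonconvex models are replaced in (1) by their closed convex hulls. Then (1) is sufficient. It is necessary if the models are convex and have uniformly comparable densities (Theorem 1 and Corollary 1). Thus the complexity of the models enters only through their separate minimax risks. The cost of combining them is a matter of whether certain balls intersect.

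We draw three consequences.

- For convex models with comparable densities and $d$ losses, it is essentially enough to check subfamilies of $\max(d,2)$ models (Theorem 2).
- This number cannot be lowered for any $d\ge 2$. The example with $d=2$ shows that the question of [9] has a negative answer for general losses (Theorem 3).
- If all losses are dominated by total variation, the answer is positive for arbitrary compact models, with no logarithmic penalty. On $\mathbb R$, under a moment condition and for rates slower than $n^{-1/2}$, the estimator can also be made efficient in the bounded Lipschitz metric (Theorem 4).

The closest general results concern one loss. For two distributions, (1) is the obstruction found by Lepski [14] and formalized by Brown and Low [4], and our necessity proof extends theirs. Cai and Low [5] showed that a between-class modulus governs adaptation over convex classes for one linear functional in white noise. For one norm and a finite union of convex sets in certain observation schemes, Juditsky and Nemirovski [13] bounded the minimax risk by pairwise minimax risks, up to logarithmic factors. Bousquet, Kane and Moran [3] aggregated finitely many distributions in total variation with leading constant 2. We are not aware of an earlier criterion for several arbitrary losses.

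The main step of our proof produces one measure $Q$ that is Hellinger-close to a good representative of whichever model is true. It can be viewed as a many-set version of the Le Cam–Birgé test between two convex sets [2]. It borrows square-root likelihood weights from Walker and Hjort [15], and the averaging of predictive distributions from Yang and Barron [16]. The estimators are obtained from a minimax theorem, and we make no claim about computing them.

## 2. SIMULTANEOUS ADAPTATION

### 2.1. Basic Setup

We write $\|\mu\|_{TV}=|\mu|(S)$ and $\rho^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. The function $\rho^2$ is jointly convex and jointly weakly lower semicontinuous. It is at most 2, and $\|P-Q\|_{TV}\le2\rho(P,Q)$. Measures are identified with their densities when convenient.

Fix a linear subspace $V\subseteq M(S)$. A *problem* is a pair $(\mathcal P,\|\cdot\|)$ with the following properties.

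- The model $\mathcal P$ is a nonempty weakly compact set of probability measures. Its closed convex hull $\bar{\mathcal P}$, which is weakly compact by Prokhorov's theorem, is contained in $V$.
- The loss $\|\cdot\|$ is a seminorm on $V$, and $\|P_j-P\|\to0$ whenever $P_j\to P$ weakly in $\bar{\mathcal P}$.

In particular, $\bar{\mathcal P}$ is totally bounded for $\|\cdot\|$.

Let $X_1,X_2,\dots$ be i.i.d. with law $P$, and let $(\mathcal P_i,\|\cdot\|_i)$ be problems. An estimator based on $n$ observations is a map $T:S^n\to V$ for which the losses under consideration are Borel functions of the sample. Its risks, and the minimax risks, are

$$\mathcal R_i(T)=\sup_{P\in\mathcal P_i}\big(E_P\|T-P\|_i^2\big)^{1/2},\qquad R_i(n)=\inf_T\mathcal R_i(T).$$

A positive sequence $r_n$ is a *regular rate* if it is nonincreasing and $\sup_n r_n/r_{2n}<\infty$.

A family of problems is *$B$-comparable* if its models are convex and one of the following holds:

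(i) $P\le BP'$ for all $P,P'$ in the union of the models;

(ii) the models have a common element $P_0$, and $P\le(B-1)P_0$ for all $P$ in their union.

Case (ii) covers convex classes of uniformly bounded densities on a cube that contain the uniform density.

Consider $K$ problems, and let $t>0$, $r\in(0,\infty)^K$ and $w\in(0,1]^K$.

**Condition $\mathsf L(t,r,w)$.** *For every probability measure $Q$ on $S$ there is $\mu\in V$ such that*

$$\|\mu-P\|_i\le r_i\max\{1,\ w_ie^{t\rho^2(P,Q)}\}\qquad\text{for all } i\le K,\ P\in\bar{\mathcal P}_i. \tag{2}$$

We write $\mathsf L(t,r)$ when all $w_i=1$. With coordinatewise division,

$$\mathsf L(t,r)\ \Longrightarrow\ \mathsf L(t,r/w,w). \tag{3}$$

### 2.2. The Main Theorem

**Theorem 1.** *Consider $K$ problems, positive numbers $r_1,\dots,r_K$, and an integer $n\ge1$.*

(a) *Let $A\ge1$, and suppose that $\mathsf L(t,r,w)$ holds with $\sum_iw_i^{2A}\le1$. For every integer $m\ge4At$ there is an estimator $T$, based on $n+m$ observations, such that*

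$$\mathcal R_i(T)\le2R_i(n)+2r_i,\qquad i=1,\dots,K. \tag{4}$$

*It takes its values in the convex hull of finitely many of the measures $\mu$ in (2).*

(b) *Suppose that the family is $B$-comparable, and that an estimator $T$ based on $n$ observations satisfies $\mathcal R_i(T)\le r_i$ for all $i$. Then $\mathsf L(8Bn,4r)$ holds.*

For countable families the two parts match exactly.

**Corollary 1.** *Consider a finite or countable $B$-comparable family of problems with regular rates $r_{i,n}$. The following are equivalent.*

1. *There are estimators $T_n$, based on $n$ observations, with $\sup_n\mathcal R_i(T_n)/r_{i,n}<\infty$ for every $i$.*
2. *We have $\sup_nR_i(n)/r_{i,n}<\infty$ for every $i$. Moreover, there are constants $c_i$ such that, for every $n$, the problems with $i\le n$ satisfy $\mathsf L(n,(c_ir_{i,n})_i)$.*

*The implication $2\Rightarrow1$ holds without convexity or comparability.*

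**Remark 1.** (One Loss.) Suppose that all problems have the same loss. By the triangle inequality, $\mathsf L(t,r)$ implies

$$\|P-P'\|\le r_ie^{t\rho^2(P,Q)}+r_je^{t\rho^2(P',Q)},\qquad P\in\bar{\mathcal P}_i,\ P'\in\bar{\mathcal P}_j, \tag{5}$$

for every $Q$. Conversely, (5) implies $\mathsf L(t,2r)$: take for $\mu$ a minimizer $P^*$ of $r_ie^{t\rho^2(P,Q)}$ over all $i$ and $P\in\bar{\mathcal P}_i$. With $Q=P'$, inequality (5) says that laws at squared Hellinger distance $t^{-1}\log(r_j/r_i)$ must be within $2r_j$ of each other. This is the source of the logarithmic penalty in pointwise estimation [4, 14].

**Remark 2.** (The Number of Problems.) Take $w_i=K^{-1/(2A)}$ in (3). Then parts (a) and (b) differ by a factor of order $K^{1/(2A)}$ in the risk, and of order $AB$ in the sample size. Continuous scales of classes are usually discretized with $K$ a power of $\log n$. The first factor is then an arbitrarily small power of $\log n$. It disappears if (2) can be verified directly with $w_i=K^{-1/2}$.

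Some dependence on $K$ is unavoidable. Let the loss be total variation, and let each model be a single distribution. Then $R_i(n)=0$, and $\mathsf L(n,2n^{-1/2})$ holds with $\mu=Q$. Yet Fano's inequality on a hypercube gives $K$ distributions for which the risk is at least of order $\sqrt{(\log K)/n}$, provided $\log K\le n$.

### 2.3. Consequences

In the next two theorems the problems are the pairs $(\mathcal P_k,\|\cdot\|_l)$, and their risks are denoted by $\mathcal R_{kl}$.

**Theorem 2.** *Let $K$ models and $d$ losses form a $B$-comparable family of $Kd$ problems, and let $r_{kl}>0$. Suppose that for every set $G$ of at most $\max(d,2)$ models, some estimator based on $n$ observations has $\mathcal R_{kl}\le r_{kl}$ for all $k\in G$ and all $l$. Then for every $A\ge1$ there is an estimator $T$, based on $n+\lceil32ABn\rceil$ observations, such that*

$$\mathcal R_{kl}(T)\le26\,(Kd)^{1/(2A)}\,r_{kl}\qquad\text{for all }k,l.$$

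To see that $d$ models are needed, let $d\ge2$ and $S=[0,1]$, and let $V$ consist of the measures with continuous densities. Let $\mathcal D$ be the set of 1-Lipschitz probability densities; their values lie in $[1/2,3/2]$. Fix disjoint nondegenerate closed intervals $I_1,\dots,I_d,J_1,\dots,J_d,U,U'$. Let $x_k$ be the midpoint of $J_k$, and put $x_{d+1}=x_1$. Define

$$u(p)=\int_U(p-1),\qquad \ell_k(p)=p(x_k)-p(x_{k+1}),\qquad \|p\|_k=\max\Big\{\sup_{I_k}|p|,\ |\ell_k(p)|\Big\},$$

$$\mathcal P_k=\{p\in\mathcal D:\ p=1\text{ on }I_k,\ \ell_k(p)=u(p)\}.$$

These models and losses do not depend on $n$, and they form a 3-comparable family of problems.

**Theorem 3.** *In this example the minimax rate of problem $(k,l)$ is $n^{-1/2}$ if $k=l$, and $\delta_n=(n^{-1}\log(n+1))^{1/3}$ otherwise.*

(a) *If any one problem $(k_0,k_0)$ is removed, a single sequence of estimators attains the minimax rates in all the others.*

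(b) *There is $c>0$ such that every estimator based on $n$ observations has $\max_k\mathcal R_{kk}\ge cn^{-1/3}$.*

So adaptation is possible for any $d-1$ models with all the losses, and for any $d-1$ losses with all the models. For the whole family it fails by a factor of at least order $n^{1/6}$.

No such conflict occurs below total variation. On $\mathbb R$, let $\mathcal F_{BL}$ be the class of functions with $\|f\|_\infty+\mathrm{Lip}(f)\le1$, and let $G_P$ be the $P$-Brownian bridge. As in [9], let $\mathcal P(\gamma,H)$ be the set of laws with $\int(1+|x|)^{2\gamma}dP\le H$.

**Theorem 4.** *Let $V=M(S)$, and consider a sequence of problems with $\|\cdot\|_i\le\|\cdot\|_{TV}$. The models need not be convex, dominated or comparable.*

(a) *For all $n,m\ge1$ there is an estimator $\hat P$, based on $n+m$ observations and taking values in the probability measures, such that*

$$\mathcal R_i(\hat P)\le2R_i(n)+8\sqrt{\frac{1+\log(2i)}{m}}\qquad\text{for every }i.$$

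(b) *Let $S=\mathbb R$, and suppose that each model lies in some $\mathcal P(\gamma,H)$ with $\gamma>1/2$. Let $r_{i,n}$ be regular rates with $R_i(n)=O(r_{i,n})$ and $\sqrt n\,r_{i,n}\to\infty$. Then there are estimators $\tilde P_n$ with $\mathcal R_i(\tilde P_n)=O(r_{i,n})$ for every $i$, such that*

$$\sqrt n(\tilde P_n-P)\rightsquigarrow G_P\quad\text{in }\ell^\infty(\mathcal F_{BL})$$

*for every $P$ with a finite moment of some order larger than one.*

**Remark 3.** (Examples.) Take the total variation closures of the balls of $\mathcal W_1^s(\mathbb R)$ intersected with $\mathcal P(\gamma,H)$, for positive integers $s$ and countably many radii and pairs $(\gamma,H)$. They are norm compact by the Kolmogorov–Riesz theorem. Their minimax risks in total variation are $O(n^{-s/(2s+1)})$ by the bounds (9) and (10) of [9]. Part (b) therefore gives the rates and the limit theorem of [9], without knowledge of $\gamma$, $H$ or an upper bound on $s$.

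As a non-nested example, let $S$ be a cube. Let the losses be the total variation norms of the coordinate marginals, and let each model restrict only the marginal in question, to a closed smoothness ball. Part (a) gives one joint distribution in which every marginal converges at the rate for its own dimension and smoothness. The law $P$ itself may be singular.

**Remark 4.** (One Further Loss.) Suppose that $\mathsf L(t,r)$ holds for some models under one arbitrary loss, and put $\Delta=\log(\max r_i/\min r_i)$. The minimizer $P^*$ of Remark 1 satisfies $t\rho^2(P^*,Q)\le t\rho^2(P,Q)+\Delta$ for every $P$ in these models. Hence

$$\|P^*-P\|_{TV}\le4\rho(P,Q)+2\sqrt{\Delta/t}.$$

So $\mu=P^*$ also serves in (2) for any losses dominated by total variation on the same models. Compared with the proof of Theorem 4(a), the only new term is of order $\sqrt{\Delta/t}$.

### 2.4. Proof of Theorem 1

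*Proof of* (a). Fix $\eta>0$ so small that $3\eta<(2-\sqrt2)\min_ir_i$.

(I) *Reduction to finitely many actions.* Choose one $\mu$ as in (2) for each $Q$. The corresponding functions $(i,P)\mapsto\|\mu-P\|_i$ are bounded by $e^{2t}\max_ir_i$. They are also 1-Lipschitz on each of the totally bounded sets $(\bar{\mathcal P}_i,\|\cdot\|_i)$. By the Arzelà–Ascoli theorem, there is a finite set $\mathcal A$ of these measures such that for every $Q$ some $a\in\mathcal A$ satisfies

$$\|a-P\|_i\le r_i\max\{1,w_ie^{t\rho^2(P,Q)}\}+\eta\qquad\text{for all } i,\ P\in\bar{\mathcal P}_i. \tag{6}$$

(II) *The Bayes problem.* Let $\pi_i$ be any Borel prior on $\mathcal P_i$, for $i=1,\dots,K$. Write $\mathbb E_i$ for expectation when $P\sim\pi_i$ and, given $P$, the observations are i.i.d. with law $P$. Let $P_{i,s}=P_{i,s}(X_1,\dots,X_s)$ be the barycenter of the posterior under $\pi_i$. We use a Borel version of the posterior that is always carried by $\mathcal P_i$. Then $P_{i,s}\in\bar{\mathcal P}_i$, and under $\mathbb E_i$ it is the conditional law of $X_{s+1}$ given $X_1,\dots,X_s$.

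Apply Lemma 1 below to these conditional laws, with $v_i=w_i^{2A}$. It provides probability measures $Q_s$ that depend on the data but not on $i$. Put

$$\bar P_i=\frac1m\sum_{s=n}^{n+m-1}P_{i,s},\qquad\bar Q=\frac1m\sum_{s=n}^{n+m-1}Q_s.$$

Lemma 1 and joint convexity of $\rho^2$ give

$$\mathbb E_i\exp\{\tfrac m2\rho^2(\bar P_i,\bar Q)\}\le w_i^{-2A}.$$

Since $m/2\ge2At$ and $A\ge1$, Jensen's inequality yields $\mathbb E_i\exp\{2t\rho^2(\bar P_i,\bar Q)\}\le w_i^{-2}$. Therefore

$$\mathbb E_i\max\{1,w_ie^{t\rho^2(\bar P_i,\bar Q)}\}^2\le2. \tag{7}$$

Lemma 2 below, together with convexity of the seminorm, gives

$$\big(\mathbb E_i\|\bar P_i-P\|_i^2\big)^{1/2}\le2R_i(n). \tag{8}$$

Order $\mathcal A$, and let $T_\pi$ be the first $a\in\mathcal A$ such that

$$\|a-\bar P_i\|_i\le r_i\max\{1,w_ie^{t\rho^2(\bar P_i,\bar Q)}\}+\eta\qquad\text{for all }i.$$

Such an element exists by (6), and $T_\pi$ is a Borel function of $X_1,\dots,X_{n+m}$. By (7) and (8),

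$$\big(\mathbb E_i\|T_\pi-P\|_i^2\big)^{1/2}\le2R_i(n)+\sqrt2\,r_i+\eta\qquad\text{for all }i. \tag{9}$$

(III) *Removing the priors.* Let $\Theta$ be the disjoint union of the $\mathcal P_i$, a compact metrizable space, and put $b_i=2R_i(n)+2r_i$. Let $\mathcal T$ be the convex set of continuous maps $\tau=(\tau_a)_{a\in\mathcal A}$ from $S^{n+m}$ to the simplex of probability vectors on $\mathcal A$. For a prior $\pi$ on $\Theta$ define

$$\Phi(\pi,\tau)=\int_\Theta\sum_{a\in\mathcal A}E_P[\tau_a]\,\frac{\|a-P\|_i^2}{b_i^2}\,d\pi(i,P).$$

This is affine in each argument. It is weakly continuous in $\pi$, because the integrand is continuous on $\Theta$.

Given $\pi$, apply (II) to its conditional laws $\pi_i$, chosen arbitrarily on components of mass zero. By (9), there is a Borel rule for which $\Phi\le c$, where $c<1$ does not depend on $\pi$. This rule can be approximated by elements of $\mathcal T$ in $L^1$ of the marginal law of the sample. Indeed, approximate its coordinates by bounded continuous functions and project onto the simplex. The losses are bounded, so $\inf_{\tau\in\mathcal T}\Phi(\pi,\tau)\le c$.

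By the minimax theorem (13), some $\tau\in\mathcal T$ satisfies $\Phi(\pi,\tau)\le1$ for all $\pi$, and in particular for point masses. Since squared seminorms are convex, $T=\sum_a\tau_aa$ satisfies (4).

*Proof of* (b). Suppose first that case (i) of comparability holds. Given $Q$, let $Q'$ minimize $\rho(\cdot,Q)$ over the union of the models. For $P\in\mathcal P_i$ we have $\rho(P,Q')\le2\rho(P,Q)$, so

$$\chi^2(Q',P):=\int\Big(\frac{dQ'}{dP}-1\Big)^2dP\le(1+\sqrt B)^2\rho^2(P,Q')\le16B\rho^2(P,Q).$$

By the Cauchy–Schwarz inequality,

$$E_{Q'}\|T-P\|_i\le\mathcal R_i(T)\big(1+\chi^2(Q',P)\big)^{n/2}\le r_ie^{8Bn\rho^2(P,Q)}. \tag{10}$$

Let $Y^1,Y^2,\dots$ be independent samples of size $n$ from $Q'$. The functions $P\mapsto\|T(Y^j)-P\|_i$ are 1-Lipschitz on the totally bounded set $\mathcal P_i$. Their averages therefore converge almost surely to the left side of (10), uniformly in $P$. For a suitable realization and large $N$, the measure $\mu=N^{-1}\sum_{j\le N}T(Y^j)$ thus satisfies

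$$\|\mu-P\|_i\le2r_ie^{8Bn\rho^2(P,Q)}\qquad\text{for all } i,\ P\in\mathcal P_i.$$

In case (ii), the models $(\mathcal P_i+P_0)/2\subseteq\mathcal P_i$ satisfy (i). Apply the preceding argument to them at $(Q+P_0)/2$, obtaining $\mu'$. Mixing with $P_0$ does not increase $\rho$, so $\mu=2\mu'-P_0$ verifies $\mathsf L(8Bn,4r)$. □

It remains to prove the two lemmas.

**Lemma 1.** *Let $M_1,\dots,M_K$ be laws on $S^{\mathbb N}$. Let $P_{i,s}$ be a Borel version of the conditional law of $X_{s+1}$ given $X_1,\dots,X_s$ under $M_i$. Let $v_i>0$ with $\sum_iv_i\le1$. Then there are probability measures $Q_s$, depending measurably on $X_1,\dots,X_s$, such that*

$$\int\exp\Big\{\frac12\sum_{s=n}^{n+m-1}\rho^2(P_{i,s},Q_s)\Big\}\,dM_i\le\frac1{v_i}\qquad\text{for every }i.$$

*Proof.* Let $\nu_s=K^{-1}\sum_iP_{i,s}$, and let $p_{i,s}$ be a jointly measurable density of $P_{i,s}$ with respect to $\nu_s$. We define nonnegative weights $v_{i,s}$, with sum in $(0,1]$, recursively from $v_{i,n}=v_i$. Put

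$$g_s=\sum_iv_{i,s}\sqrt{p_{i,s}},\qquad z_s=\|g_s\|_{L^2(\nu_s)},\qquad q_s=g_s^2/z_s^2,\qquad dQ_s=q_s\,d\nu_s.$$

By Minkowski's inequality, $z_s\in(0,1]$. If $q_s(X_{s+1})>0$, set

$$v_{i,s+1}=v_{i,s}\sqrt{\frac{p_{i,s}(X_{s+1})}{q_s(X_{s+1})}},$$

so that $\sum_iv_{i,s+1}=z_s$. Otherwise leave the weights unchanged.

Under $M_i$ we have $p_{i,s}(X_{s+1})>0$ almost surely. By induction, $v_{i,s}>0$ and $q_s(X_{s+1})>0$ almost surely as well. Hence, under $M_i$,

$$E\Big[\frac{v_{i,s}}{v_{i,s+1}}\,\Big|\,X_1,\dots,X_s\Big]=\int\sqrt{p_{i,s}q_s}\,d\nu_s=1-\tfrac12\rho^2(P_{i,s},Q_s)\le e^{-\rho^2(P_{i,s},Q_s)/2}.$$

It follows that

$$Z_s=\frac1{v_{i,s}}\exp\Big\{\frac12\sum_{j=n}^{s-1}\rho^2(P_{i,j},Q_j)\Big\},\qquad s\ge n,$$

is a supermartingale with $Z_n=1/v_i$. Since $v_{i,n+m}\le1$, the lemma follows. □

**Lemma 2.** *In the notation of step* (II), *$(\mathbb E_i\|P_{i,s}-P\|_i^2)^{1/2}\le2R_i(n)$ for all $s\ge n$.*

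*Proof.* Let $P'$ be a copy of $P$ that is conditionally independent of it given $X_1,\dots,X_s$. The function $\|\cdot-P\|_i$ is continuous and convex on $\bar{\mathcal P}_i$. Jensen's inequality therefore gives

$$\mathbb E_i\|P_{i,s}-P\|_i^2\le\mathbb E_i\|P'-P\|_i^2.$$

Let $T$ be any estimator based on the first $n$ observations. Then $\|P'-P\|_i\le\|P'-T\|_i+\|T-P\|_i$. The two terms on the right have the same law, and each has $L^2$-norm at most $\mathcal R_i(T)$. Take the infimum over $T$. □

### 2.5. Proofs of the Consequences

*Proof of Corollary* 1. Assume 2. For a sample of size $N\ge5$, put $n=\lfloor N/5\rfloor$. Apply (3) and Theorem 1(a) to the problems with $i\le n$, taking $A=1$, $t=n$, $m=4n$ and $w_i=1/(2i)$. The resulting estimator has risk at most $2R_i(n)+4ic_ir_{i,n}$ in these problems. Its range is a polytope, so its risk is finite in all the others. For $N<5$ use a constant estimator. Regularity of the rates now gives 1.

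Assume 1. The bound on $R_i(n)$ is immediate. For $n\ge8B$, apply Theorem 1(b) to $T_{\lfloor n/(8B)\rfloor}$ and use regularity, noting that $\mathsf L(t,r)$ becomes weaker as $t$ increases. For $n<8B$, take $\mu=0$ and enlarge the $c_i$. □

*Proof of Theorem* 2. Put $t=8Bn$. By Theorem 1(b), every subfamily of at most $\max(d,2)$ models satisfies $\mathsf L(t,4r)$. Fix $Q$, and write

$$\sigma_{kl}(P)=4r_{kl}e^{t\rho^2(P,Q)}.$$

For each $l$, let $(k_l,P_l)$ minimize $\sigma_{kl}(P)$ over $k$ and $P\in\mathcal P_k$, and call the minimum $\sigma_l$.

The condition for the models $k_1,\dots,k_d$ gives one $\mu$ with $\|\mu-P_l\|_l\le\sigma_l$ for all $l$. For $P\in\mathcal P_k$, the condition for the two models $k$ and $k_l$ gives $\|P_l-P\|_l\le\sigma_l+\sigma_{kl}(P)$. Hence $\|\mu-P\|_l\le3\sigma_{kl}(P)$, and the whole family satisfies $\mathsf L(t,12r)$.

Now apply (3) and Theorem 1(a) with all weights equal to $(Kd)^{-1/(2A)}$. The minimax risk of problem $(k,l)$ is at most $r_{kl}$, which gives the stated bound. □

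*Proof of Theorem* 3. Constants may depend on $d$ and on the intervals. Choose Lipschitz functions $\varphi_k$ and $\psi$ of integral zero, supported in $J_k$ and $U\cup U'$ respectively, with $\varphi_k(x_k)=1$ and $\int_U\psi=1$.

(I) *The minimax rates.* In problem $(k,k)$, let $\hat u$ be the empirical frequency of $U$ minus its length. The estimator $1+\hat u\varphi_k$ has loss $|\hat u-u(p)|$, and hence risk at most $n^{-1/2}$. The two-point bound for $1$ and $1+cn^{-1/2}(\psi+\varphi_k)$ shows that this order is optimal.

For $l\ne k$, the upper bound is the classical sup-norm rate $\delta_n$ for Lipschitz densities (see [11]). The classical lower bound perturbs the uniform density by one of many disjoint bumps of integral zero. Placing these bumps in $I_l$ keeps the densities in $\mathcal P_k$, so that bound applies too.

(II) *Proof of* (a). For $p,p'\in\mathcal D$, the difference $p-p'$ is 2-Lipschitz and $\|p-p'\|_{L^2}^2\le6\rho^2(p,p')$. Therefore

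$$\|p-p'\|_\infty\le C\rho(p,p')^{2/3}. \tag{11}$$

Given $Q$, let $p^*$ and $p_k$ be Hellinger-nearest points to $Q$ in $\mathcal D$ and $\mathcal P_k$ respectively. Call $k$ *active* if $k\ne k_0$ and $n\rho^2(p_k,Q)\le\log(n+1)$. For active $k$, (11) gives $\|p_k-p^*\|_\infty\le C\delta_n$.

There is a continuous function $g$ with $\|g\|_\infty\le C\delta_n$ such that, for all active $k$,

$$g=p_k-p^*\ \text{ on }I_k,\qquad\ell_k(g)=\ell_k(p_k-p^*).$$

Indeed, the constraint for $k_0$ is absent. So the values $g(x_k)$ can be assigned one after another around the cycle, starting from $g(x_{k_0+1})=0$, and the rest of $g$ is obtained by interpolation. Put $\mu=p^*+g$.

For any $p\in\mathcal D$ and any $l$, (11) yields

$$\|\mu-p\|_l\le C\delta_n+C\rho(p,Q)^{2/3}\le C'\delta_ne^{n\rho^2(p,Q)}.$$

If $k$ is active and $p\in\mathcal P_k$, then

$$\|\mu-p\|_k=|u(p_k)-u(p)|\le4\rho(p,Q)\le4n^{-1/2}e^{n\rho^2(p,Q)}.$$

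If $k\ne k_0$ is not active and $p\in\mathcal P_k$, then $n^{-1/2}e^{n\rho^2(p,Q)}\ge1$, while $\|\mu-p\|_k\le C$. This verifies statement 2 of Corollary 1, and (a) follows.

(III) *Proof of* (b). Let $s=c_0n^{-1/3}$ with $c_0$ small, and let $D=\max_k\mathrm{Lip}(\varphi_k)$. Extend $\varphi_k$ by zero to $\mathbb R$, and put

$$q=1+s\psi,\qquad \tilde p_k(x)=q(x)+s\,\varphi_k\Big(x_k+\frac{x-x_k}{Ds}\Big).$$

Then $\tilde p_k\in\mathcal P_k$, $\ell_k(\tilde p_k)=s$, and $\chi^2(q,\tilde p_k)\le Cs^3$. As in (10), every estimator $T$ satisfies

$$E_q|\ell_k(T)-s|\le C\,\mathcal R_{kk}(T).$$

But $\sum_k\ell_k(T)=0$, so $\sum_k|\ell_k(T)-s|\ge ds$. Taking expectations proves (b). □

*Proof of Theorem* 4. (a) For $y,z\ge0$ we have $\sqrt y\le\sqrt{1+z}\,\max\{1,e^{y-z}\}$. Use this with $y=t\rho^2(P,Q)$ and $z=\log(2i)$. Since $\|Q-P\|_i\le2\rho(P,Q)$, the choice $\mu=Q$ verifies $\mathsf L(t,r,w)$ with

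$$w_i=\frac1{2i},\qquad r_i=2\sqrt{\frac{1+\log(2i)}{t}}.$$

Apply Theorem 1(a) to the problems with $i\le e^m$, taking $A=1$ and $t=m/4$. The estimator is a convex combination of probability measures. For $i>e^m$ the asserted bound is trivial, because the loss is at most 2.

(b) By a diagonal argument, choose positive integers $b_n\to\infty$ with $b_n=O(nr_{i,n}^2)$ for every $i$. Let

$$\mathcal F_n=\{f:\|f\|_\infty\le1,\ \mathrm{Lip}(f)\le b_n\},\qquad\|\mu\|_{\mathcal F_n}=\sup_{f\in\mathcal F_n}\Big|\int f\,d\mu\Big|.$$

Let $P_N$ be the empirical measure of $N$ observations. Partition $\mathbb R$ into the intervals $J=[j/b_n,(j+1)/b_n)$, $j\in\mathbb Z$. For $f\in\mathcal F_n$,

$$\Big|\int_Jf\,d(P_N-P)\Big|\le|(P_N-P)(J)|+b_n\int_J\big|(P_N-P)(J\cap(x,\infty))\big|\,dx.$$

The right side does not depend on $f$, and its $L^2$-norm is at most $2\sqrt{P(J)/N}$. Sum over $J$ and apply the Cauchy–Schwarz inequality twice. For $P\in\mathcal P(\gamma,H)$ with $\gamma>1/2$, this gives

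$$\big(E\|P_N-P\|_{\mathcal F_n}^2\big)^{1/2}\le2\sqrt{\frac{b_n}N}\sum_{j\in\mathbb Z}\sqrt{P([j,j+1))}\le C(\gamma,H)\sqrt{\frac{b_n}N}. \tag{12}$$

Interlace the given problems with the problems $(\mathcal P(\tfrac12+\tfrac1j,j),\|\cdot\|_{\mathcal F_n})$, $j\ge1$. Apply (a) with sample sizes $\lceil n/2\rceil$ and $\lfloor n/2\rfloor$, and call the estimator $\hat P_n$. Then $\mathcal R_i(\hat P_n)=O(r_{i,n})$ for every original problem. By (12), the quantity $D_n=\|P_n-\hat P_n\|_{\mathcal F_n}$ has $L^2$-norm $O(\sqrt{b_n/n})$, uniformly on each $\mathcal P(\gamma,H)$ with $\gamma>1/2$.

Let $\kappa_n$ be the uniform law on $[-1/b_n,1/b_n]$, and define

$$\tilde P_n=\hat P_n+(P_n-\hat P_n)*\kappa_n.$$

If $f$ is Borel and $|f|\le1$, then $f*\kappa_n\in\mathcal F_n$. Hence $\|\tilde P_n-\hat P_n\|_{TV}\le D_n$, and the choice of $b_n$ gives $\mathcal R_i(\tilde P_n)=O(r_{i,n})$.

If $f\in\mathcal F_{BL}$, then $\tfrac12b_n(f-f*\kappa_n)\in\mathcal F_n$. Hence

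$$\|\tilde P_n-P_n\|_{\mathcal F_{BL}}\le2D_n/b_n=o_P(n^{-1/2})$$

whenever $P$ has a finite moment of order larger than one. For such $P$ the class $\mathcal F_{BL}$ is $P$-Donsker (Giné and Zinn [12]), and the limit theorem follows. □

### 2.6. Appendix: The Minimax Theorem

We used the following case of Theorem 2 of Fan [8]. Let $\Pi$ be a compact convex subset of a Hausdorff topological vector space, and let $\mathcal T$ be a convex set. Suppose that $\Phi:\Pi\times\mathcal T\to\mathbb R$ is concave and upper semicontinuous in its first argument, and convex in its second. Then

$$\inf_{\tau\in\mathcal T}\max_{\pi\in\Pi}\Phi(\pi,\tau)=\max_{\pi\in\Pi}\inf_{\tau\in\mathcal T}\Phi(\pi,\tau). \tag{13}$$
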